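# Sharp Rates for Pessimistic Posterior Sampling on the Weights of an Infinitely Wide ReLU Network in Offline Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study pessimistic posterior sampling for offline reinforcement learning (RL) with neural networks. The sub-optimality bound $\tilde{\mathcal O}(\tilde d\sqrt{C_\pi/K})$ of [PPS] is obtained by running Langevin dynamics on an auxiliary linear model. Here $\tilde d$ is the effective dimension, $C_\pi$ the concentrability coefficient and $K$ the sample size. The experiments of that paper run the dynamics on the network weights instead. We show that the bound does not extend to the posterior that this simpler method targets.

Our setting is horizon one, a two-layer ReLU network in the infinite-width limit, and exact posterior samples. With the standard initialization and at most $e^d$ samples in input dimension $d=2K+5$, every data-dependent tuning exceeds the bound by a factor $\tilde\Omega(K^{1/10})$ on an instance satisfying the assumptions of [PPS]. For bounded $\tilde d$ and $C_\pi$ and nonnegatively correlated features, we find three exact exponents. At regularization $\lambda=1$, the best rate is $\tilde\Theta(K^{-1/3})$ on the reward class of [PPS] and $\tilde\Theta(K^{-1/6})$ on the neural tangent kernel ball. Tuning $\lambda$ improves the latter only to $\tilde\Theta(K^{-1/3})$. An initialization of scale $K$ restores the rate $K^{-1/2}$.

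## 1 Introduction

An offline learner must distrust actions that its data do not cover. Pessimistic posterior sampling [PPS] does so by drawing $M$ value functions from a posterior and acting greedily on their minimum. Its appeal is that Langevin Monte Carlo (LMC) can be run on any differentiable model.

For neural networks, [PPS] contains two algorithms. The one it analyzes (Algorithm 3) runs LMC on a linearization of a trained network. The one it implements (Algorithm 7) adds the noise to the network weights. The authors explain that enough noise for pessimism takes the weights out of the neural tangent kernel (NTK) regime, which obstructs their analysis. We ask whether a better analysis could remove the auxiliary linear model. At the standard initialization, for a wide network and a sampler that has converged, it cannot.

Our starting point is known. Wide Bayesian networks have Gaussian process (GP) posteriors [Nea96; HBN+20], and Langevin training passes from NTK behavior to this equilibrium [ALS23]. For ReLU, the equilibrium kernel is smoother than the NTK [CS09; BB21], and obtaining an NTK posterior takes a modified procedure [HLT20]. These facts do not settle the question, because the learner can tune the posterior. In nonparametric estimation, rescaling an overly smooth prior can restore the optimal rate [KVZ11].

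The closest lower bounds we know are for online kernel bandits. They concern inflated confidence widths with a correct kernel [WZ23] and adaptation to unknown smoothness [LS23]. The neural offline guarantees of [NTGNV22; NTA23; PPS] all use tangent-kernel uncertainty. We know of no earlier rate, upper or lower, for the minimum of samples from the weight posterior.

**Summary of Contributions and Results.** All results are for horizon one and infinite width.

- Under the assumptions and initialization of [PPS], with $M\le e^d$, no tuning of the weight posterior attains the bound of [PPS] (Theorem 1).
- We find the optimal rates in the table below (Theorems 1–3). They assume the same initialization, $16\ln^2(2K)\le M\le e^d$, two actions, bounded $\mathbb E\tilde d$ and $C_\pi$, nonnegatively correlated features, and $d=2K+5$. Each lower bound in the first two columns holds on a single noiseless instance, so even an oracle tuning fails.
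- On the NTK ball, we determine how the rate depends on the initialization scale and on $M$.

| Rewards | Weight posterior, $\lambda=1$ | Weight posterior, best $\lambda$ | Linearized posterior |
|---|---|---|---|
| Class of [PPS] | $\tilde\Theta(K^{-1/3})$ | not determined | $\tilde\Theta(K^{-1/2})$ |
| NTK ball | $\tilde\Theta(K^{-1/6})$ | $\tilde\Theta(K^{-1/3})$ | $\tilde\Theta(K^{-1/2})$ |

## 2 Preliminaries

### 2.1 Offline contextual bandits

The state and action spaces $\mathcal S,\mathcal A$ are finite, and each pair has a feature $x(s,a)$ on the unit sphere of $\mathbb R^d$. The data are $K$ independent episodes. In episode $t$, a state is drawn from a fixed distribution and an action from a behavior policy $\mu$. This gives a feature $x_t$ and a reward $y_t\in[0,1]$ with conditional mean $r(x_t)$.

For a fixed comparator $\pi$, let $\mathrm{SubOpt}_\pi(\tilde\pi)=\mathbb E_\pi r-\mathbb E_{\tilde\pi}r$. Let $C_\pi$ be the largest ratio $\pi(a|s)/\mu(a|s)$ over states of positive probability. An optimal policy is denoted $\pi^*$.

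**Additional Notations.** The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants. A tilde on $\mathcal O,\Omega,\Theta$ hides polynomial factors in $\ln(K|\mathcal A|)$ and the radius $B$ below. The standard normal distribution function is $\Phi$.

### 2.2 Neural function approximation

The network is $f(x;\theta)=m^{-1/2}\sum_{i=1}^m b_i(w_i^\top x)_+$, where only $\theta=(w_i)_i$ is trained. The initialization $\theta_0$ is symmetric: independently for $i\le m/2$, we take $w_i^0=w^0_{i+m/2}\sim\mathcal N(0,\omega^2I)$ and $b_i=-b_{i+m/2}\in\{\pm1\}$. The *standard initialization*, used in [PPS], is $\omega^2=1/d$.

We write kernels as functions of $u=\langle x,x'\rangle$. The NTK is
$$k_0(u)=uP(u)=\sum_{j\ge1}\kappa_ju^j,\qquad P(u)=\frac{\pi-\arccos u}{2\pi}.$$
Let $\mathcal K$ be its Gram matrix on the data. Put $\Gamma=\ln\det(I+\mathcal K)$ and $\tilde d=\Gamma/\ln(1+K)$. This is within a factor of two of the effective dimension in [PPS, Theorem 2].

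For $p\in\{2,\infty\}$ and $w\sim\mathcal N(0,I)$, define
$$\mathcal Q_p(B)=\Big\{x\mapsto\mathbb E\big[\langle c(w),x\rangle\mathbb 1\{w^\top x\ge0\}\big]:\ \big\|\,\|c\|_2\big\|_{L^p}\le B\Big\}.$$
Then $\mathcal Q_\infty(B)$ is the class $\mathcal Q^*$ of [PPS]. It is contained in $\mathcal Q_2(B)$, the ball of radius $B$ in the reproducing kernel Hilbert space (RKHS) of $k_0$.

## 3 Posterior Sampling on the Network Weights

Let $\mathcal L(\theta)=\sum_t(f(x_t;\theta)-y_t)^2+\lambda\|\theta-\theta_0\|^2$. Algorithm 7 of [PPS] discretizes the Langevin diffusion whose invariant density is proportional to $e^{-\mathcal L/\tau}$. We study the following exact version.

**Direct-PPS.**

1. Draw $\theta^1,\dots,\theta^M$ independently from the density proportional to $e^{-\mathcal L/\tau}$.
2. Let $\underline f(x)=\min_if(x;\theta^i)$. Let $\tilde Q$ be $\underline f$ clipped to $[0,1+\iota]$, for a fixed $\iota\ge0$.
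3. Return the greedy policy $\tilde\pi$ for $\tilde Q$, breaking ties uniformly.

A *tuning* is a map from the logged pairs $(x_t,y_t)_t$ to $(\lambda,\tau,M)\in(0,\infty)^2\times\mathbb N$. It may depend on $K,d,|\mathcal S|,|\mathcal A|$ and $\omega$, but not on $m$ or $\theta_0$. We set
$$\mathcal R_\pi=\lim_{m\to\infty}\mathbb E\,\mathrm{SubOpt}_\pi(\tilde\pi),\qquad W=\omega\sqrt{2\ln 2M}.$$
At the standard initialization, $W\le2$ whenever $M\le e^d$.

The limit is identified by the standard argument of [Nea96; HBN+20].

**Proposition 1.** *Put $\zeta^2=\tau/2$, $v=\tau/(2\lambda)$ and $V=v+\omega^2$. Then $\mathcal R_\pi$ exists. It equals the expected sub-optimality when the $M$ functions are drawn from the GP posterior with noise variance $\zeta^2$ and prior kernel*
$$k(u)=V\int_{\omega^2/V}^1uP(\xi u)\,d\xi=\sum_{j\ge1}\kappa_j\gamma_ju^j,\qquad \gamma_j=\frac Vj\Big(1-\frac{\omega^{2j}}{V^j}\Big).\tag{1}$$

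The *linearized posterior* has the kernel $vk_0$ instead. It is the law that the auxiliary linear model of [PPS] is designed to imitate.

## 4 Theoretical Analysis of Direct-PPS

### 4.1 Lower bounds

Call an instance *$p$-regular* if it has two actions, $d=2K+5$, $r\in\mathcal Q_p(25)$, $\mathbb E\tilde d\le6$, and features with pairwise nonnegative inner products. In Theorems 1 and 2, $K$ exceeds an absolute constant.

**Theorem 1** (The reward class of [PPS]). *Consider tunings with $W\le K^{1/6}/2$.*

*(a) There is a noiseless $\infty$-regular instance with $C_{\pi^*}=2$ on which every such tuning with $\lambda\ge1$ has $\mathcal R_{\pi^*}\gtrsim K^{-1/3}$.*

*(b) There are two noiseless $\infty$-regular instances, with $C_{\pi^*}=2$ and $C_{\pi^*}=K^{4/5}$, such that every such tuning satisfies, on at least one of them,*
$$\mathcal R_{\pi^*}\gtrsim K^{1/10}\sqrt{C_{\pi^*}/K}.$$

Part (a) covers the value $\lambda=1+1/K$ prescribed in [PPS, Theorem 2]. Part (b) shows that no other choice recovers that theorem's bound.

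For the NTK ball, define
$$\epsilon_n(W)=\max\big\{K^{-1/2},\ \min\{K^{-1/n},W^{-1/2}\}\big\}.$$

**Theorem 2** (The NTK ball). *Fix $\bar W>0$. Every tuning with $W\le\bar W$ has $\mathcal R_{\pi^*}\gtrsim\epsilon_3(\bar W)$ on some $2$-regular instance with $C_{\pi^*}\le2$. If the tuning also has $\lambda\ge1$, the same holds with $\epsilon_6(\bar W)$. When $\bar W\le K$, each of the two bounds holds on one noiseless instance for all such tunings.*

**Interpretation.** The posterior (1) understates curvature, so it misses a narrow dip in reward between two covered points. Guarding against the dip requires a large prior variance $v=\tau/(2\lambda)$. Raising $\tau$ makes covered actions look uncertain. Lowering $\lambda$ makes the samples steep in unobserved directions, so the learner rejects good actions that lie very close to its data.

**Approximate samples and low dimension.** The proofs exhibit errors of probability at least $3/32$. Both theorems therefore hold, with $\liminf$ in place of $\lim$, for independent samples within total variation $1/(100M)$ of the posterior. The bounds for $\lambda\ge1$ also hold with $d=4$.

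### 4.2 Matching upper bounds

**Theorem 3.** *Let $K\ge3$, fix $M\ge16\ln^2(K|\mathcal A|)$, and put $D=1+\mathbb E\tilde d$. In (a) and (c), assume that the features have pairwise nonnegative inner products. In each case there is a choice of $(\lambda,\tau)$, depending only on $K,|\mathcal A|,B,M,\omega,\tilde d$, such that for every $\pi$:*

*(a) If $r\in\mathcal Q_\infty(B)$, then $\mathcal R_\pi=\tilde{\mathcal O}(D\sqrt{C_\pi}\,K^{-1/3})$, with $\lambda=1$.*

*(b) If $r\in\mathcal Q_2(B)$, then $\mathcal R_\pi=\tilde{\mathcal O}(\sqrt{DC_\pi}\,\epsilon_6(W))$, with $\lambda=1$.*

*(c) If $r\in\mathcal Q_2(B)$, then $\mathcal R_\pi=\tilde{\mathcal O}(DC_\pi\,\epsilon_3(W))$, with $\lambda\in\{1/K,1\}$.*

*(d) If $r\in\mathcal Q_2(B)$, the linearized posterior has expected sub-optimality $\tilde{\mathcal O}(\sqrt{DC_\pi/K})$.*

**Restoring the square-root rate.** On $2$-regular instances with $C_{\pi^*}\le2$, Direct-PPS can attain $\tilde{\mathcal O}(K^{-1/2})$ exactly when $W=\tilde\Omega(K)$. At the standard initialization this needs $\ln M=\tilde\Omega(dK^2)$. Alternatively, $\omega=K$ and a polylogarithmic $M$ suffice, an instance of lazy training [COB19]. With $\lambda$ tuned, increasing $W$ does not improve the exponent until $W$ passes $K^{2/3}$.

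## 5 Conclusion and Discussion

**Conclusion.** The auxiliary linear model of [PPS] has a statistical role. Replacing it by the weight posterior of the same wide network, at the same initialization, costs a polynomial factor in $K$ that no temperature or regularization removes.

**Open questions.** Our results do not cover chains stopped before mixing, tunings that vary with the width, or the narrow, deeper networks used in the experiments of [PPS]. We do not claim that the exponent $1/10$, or the dependence on $D$ and $C_\pi$ in Theorem 3, is sharp. Can early stopping beat the exponents found here?

# Appendices

## Appendix A: Preliminaries and Supporting Lemmas

### A.1 Proof of Proposition 1

Condition on the data. Build the initializations for all $m$ from one i.i.d. sequence, and condition on it too. The sampling density is the prior $\mathcal N(\theta_0,vI)$ times a Gaussian likelihood of variance $\zeta^2$. Under the prior,
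$$f(x)=m^{-1/2}\sum_{i\le m/2}b_i\big[(w_i^\top x)_+-(w_{i+m/2}^\top x)_+\big]$$
is a sum of independent centered terms.

Let $\Psi(u)=\mathbb E[g_+g'_+]$ for standard normals $g,g'$ with correlation $u$, so that $\Psi'=P$. By the strong law, the covariance of $f$ converges almost surely to
$$\mathbb E_{w^0}\mathrm{Cov}\big((w^\top x)_+,(w^\top x')_+\mid w^0\big)=V\big[\Psi(u)-\Psi(\omega^2u/V)\big]=k(u).\tag{2}$$
The averaged fourth moments also converge, so Lyapunov's theorem gives a Gaussian limit on the finite feature set. The likelihood is positive, bounded and continuous in the values of $f$. Hence the posterior converges weakly as well.

The policy is a continuous function of the sampled values, except where $\underline f$ equals a clipping level or takes the same value at two distinct features. These events are null in the limit, because $k(1)>0$ and $k(1)>k(u)$ for $u<1$. Dominated convergence finishes the proof. ∎

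### A.2 Kernel facts

From now on we work in the GP limit, with posterior mean $\hat r$ and standard deviation $\sigma$. Thus
$$\underline f(x)=\hat r(x)-\sigma(x)Z_x,$$
where, given the data, $Z_x$ is distributed as the maximum of $M$ independent standard normals.

The arcsine series gives $\kappa_1=1/4$, $\kappa_j=0$ for odd $j\ge3$, and $\kappa_j\asymp j^{-3/2}$ for even $j$. Together with (1), this gives
$$A_J:=\sum_{j>J}\kappa_j\asymp J^{-1/2}\ \ (J\ge1),\qquad \max\Big\{\frac vj,\ \frac12\min\Big(v,\frac Vj\Big)\Big\}\le\gamma_j\le v=\gamma_1.\tag{3}$$
The upper bound on $A_J$ holds for all $J>0$. By (2), for any features $x^i$, scalars $\beta_i$ and $g\sim\mathcal N(0,I)$,
$$\mathrm{Var}_{\rm prior}\Big(\sum_i\beta_if(x^i)\Big)\le V\,\mathbb E\Big(\sum_i\beta_i(g^\top x^i)_+\Big)^2.\tag{4}$$

Write $\|\cdot\|_k$ for the RKHS norm. If $ak-k'$ is a positive semidefinite kernel, then $\|\cdot\|_k\le\sqrt a\,\|\cdot\|_{k'}$. The posterior mean is the best linear predictor, so
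$$\sigma^2(x)=\min_{\beta\in\mathbb R^K}\Big\{\mathrm{Var}_{\rm prior}\Big(f(x)-\sum_t\beta_tf(x_t)\Big)+\zeta^2\|\beta\|^2\Big\},\tag{5}$$
and $\hat r(x)=\sum_t\beta_ty_t$ at the minimizer. By Cauchy–Schwarz, this minimizer satisfies, for every $g$ in the RKHS,
$$\|\beta\|\le\frac{\sigma(x)}\zeta,\quad\Big|g(x)-\sum_t\beta_tg(x_t)\Big|\le\sigma(x)\|g\|_k,\quad g(x)^2\le\sigma^2(x)\Big(\|g\|_k^2+\sum_t\frac{g(x_t)^2}{\zeta^2}\Big).\tag{6}$$

## Appendix B: Proofs of Theorems 1 and 2

### B.1 Preparation

Fix $0<\Delta\le\Delta'\le1/4$ and $2\le C\le K/2$. Put $\alpha=\Delta$ if $p=\infty$, and $\alpha=\Delta^2$ if $p=2$. Set
$$\delta=\Delta/40,\qquad\varphi=C/K,\qquad R=\Delta\alpha^{-3/2}.$$
Thus $R=\Delta^{-1/2}$ for $p=\infty$, and $R=\Delta^{-2}$ for $p=2$. Define
$$x_\pm=\cos\alpha\,e_3\pm\sin\alpha\,e_4,\qquad z_j=\cos\varphi\,e_5+\sin\varphi\,e_{5+j}\quad(1\le j\le2K).$$

In instance $I$, rewards are deterministic. Action 1 has feature $e_1$ and reward $1/2$ in every state. Action 2 is as follows.

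| State | Probability | Feature | Reward | $\mu(2\mid s)$ |
|---|---|---|---|---|
| $s_1$ | $1/5$ | $e_2$ | $1/2+\delta$ | $1/2$ |
| $s_+,s_-$ | $1/5$ each | $x_\pm$ | $1/2+\Delta$ | $1/2$ |
| $s_0$ | $1/5$ | $e_3$ | $1/2-\Delta$ | $0$ |
| $s^j$, $j\le2K$ | $1/(10K)$ each | $z_j$ | $1/2+\Delta'$ | $1/C$ |
| $s_\varnothing$ | $0$ | $e_1$ | $1/2$ | $0$ |

Instance $I'$ multiplies the probability of each $s^j$ by $2/C$, sets $\mu(2|s^j)=1/2$, and puts the remaining mass on $s_\varnothing$. The logged pairs have the same law in $I$ and $I'$. We have $C_{\pi^*}=C$ in $I$, and $C_{\pi^*}=2$ in $I'$.

**Lemma B.1.** *Both instances are $p$-regular.*

*Proof.* The inner products are nonnegative by inspection.

*Rewards.* Let $b$ have coordinates $\frac12,\ \frac12+\delta,\ \frac{1/2+\Delta}{\cos\alpha},\ \frac{1/2+\Delta'}{\cos\varphi}$ in positions $1,2,3,5$, and zeros elsewhere. The constant $c\equiv2b$ has norm at most $4$ and represents $\langle b,x\rangle$. This function matches every reward except at $e_3$, where it is too large by some $E\le2\Delta+\alpha^2\le3\Delta$.

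Let $h(w)=1$ if the polar angle of $(w_3,w_4)$ lies in $(\frac\pi2,\frac\pi2+\alpha)$. Let $h(w)=-1$ if it lies in $(\frac\pi2-\alpha,\frac\pi2)$, and $h(w)=0$ otherwise. Add $(2\pi E/\alpha)h(w)e_3$ to $c$. Both wedges are active at $x_+$, neither is active at $x_-$, and only the negative one is active at $e_3$. All other features are orthogonal to $e_3$. So the added function equals $-E$ at $e_3$ and vanishes at the other features. Its coefficient has $L^p$ norm at most $6\pi$ for $p=\infty$, and at most $6\sqrt\pi$ for $p=2$. The total norm is below $25$.

*Effective dimension.* Suppose $n$ samples have a feature $z_j$. Distinct $z_j$ make an angle $\vartheta\le2\varphi\le1$, and $k_0(1)-k_0(\cos\vartheta)\le\vartheta/2$. Since $k_0(0)=0$, the matrix $\mathcal K$ is a sum of two positive semidefinite matrices, one of rank at most $5$ and one of trace at most $n\varphi$. Hence $\Gamma\le5\ln(1+K)+n\varphi$, and $\mathbb E[n\varphi]=1/5$. ∎

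Let $n_1,n_2,n_\pm$ count the logged features $e_1,e_2,x_\pm$. Call the data *typical* if $n_1\ge K/2$ and $n_2,n_\pm\in[K/20,K/8]$. The expected frequency is at least $3/5$ for $e_1$ and equals $1/10$ for the others. So the data are typical with probability at least $1/2$ for large $K$.

Fix typical data and any $(\lambda,\tau,M)$. Put $\nu=\zeta^2/k(1)$, and let $q>0$ be the $3/4$-quantile of $Z_x$. A union bound gives $q\le\sqrt{2\ln2M}$, so $q\omega\le W$. Since $k(0)=0$, the posterior is independent across the groups $\{e_1\}$, $\{e_2\}$, $\{e_3,x_\pm\}$ and $\{z_j\}_j$.

### B.2 Three ways to fail

The first lemma limits the temperature.

**Lemma B.2.** *Either $\tilde\pi$ errs at $s_1$ with probability at least $3/32$, or*
$$\nu\le3\delta K/8\qquad\text{and}\qquad q\zeta\le\delta\sqrt K.\tag{7}$$
*Under (7), $\Pr(\underline f(e_1)\ge\frac12-2\delta)\ge\frac34$ and $\Pr(\underline f(e_1)\le\frac12)\ge\frac12$.*

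*Proof.* For $i=1,2$, we have $\hat r(e_i)=r(e_i)n_i/(n_i+\nu)$ and $\sigma^2(e_i)=\zeta^2/(n_i+\nu)$.

Suppose $\hat r(e_2)-q\sigma(e_2)\le\hat r(e_1)-q\sigma(e_1)$. The event $\{Z_{e_2}\ge q,\ Z_{e_1}\le q\}$ has probability $3/16$. On it, $\tilde Q(e_2)\le\tilde Q(e_1)$, so the wrong action is chosen with probability at least $1/2$.

Otherwise, since $n_1\ge4n_2$,
$$0\le q\big(\sigma(e_2)-\sigma(e_1)\big)<\hat r(e_2)-\hat r(e_1)\le\delta.$$
With $\chi=\nu/n_2$, the inequality $\hat r(e_2)>\hat r(e_1)$ implies $(1+2\delta)(1+\chi/4)>1+\chi$. Hence $\chi\le3\delta$, which bounds $\nu$. Next, $\sigma(e_1)/\sigma(e_2)\le\sqrt{(1+\chi)/(4+\chi)}\le0.6$, so $q\sigma(e_2)\le2.5\delta$. Therefore $q^2\zeta^2\le6.25\,\delta^2(1+\chi)K/8\le\delta^2K$.

Finally, (7) gives $\frac12-\frac38\delta\le\hat r(e_1)\le\frac12$ and $q\sigma(e_1)\le\sqrt2\,\delta$. The last two claims follow on the events $Z_{e_1}\le q$ and $Z_{e_1}\ge0$. ∎

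The second lemma shows that a narrow prior misses the dip.

**Lemma B.3.** *If (7) holds and $q\sqrt V\le R$, then $\tilde\pi$ errs at $s_0$ with probability at least $3/8$.*

*Proof.* Write $y=\frac12+\Delta$.

*Mean at $x_\pm$.* Let $G$ be the prior covariance matrix at $x_\pm$, and let $S=\mathrm{diag}(\zeta^2/n_\pm)$. The posterior means form the vector $G\beta$, where $(G+S)\beta=y\mathbf 1$. The off-diagonal entry of $G$ lies in $[0,k(1)]$. Hence $\beta\ge0$, and then $\beta_\pm\le y/k(1)$. This gives
$$\hat r(x_\pm)=y-\zeta^2\beta_\pm/n_\pm\ge y(1-\nu/n_\pm)\ge y(1-7.5\delta).$$

*Mean at $e_3$.* Conditioning on $f(x_\pm)$ gives
$$\hat r(e_3)=\frac{k(\cos\alpha)}{k(1)+k(\cos2\alpha)}\big(\hat r(x_+)+\hat r(x_-)\big).$$
By (1), $k(\cos\vartheta)=\psi(\vartheta)\cos\vartheta$, where $\psi(\vartheta)=V\int P(\xi\cos\vartheta)\,d\xi$. The derivative of $\arccos(\xi\cos\vartheta)$ in $\vartheta$ is
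$$\frac{\xi\sin\vartheta}{\sqrt{1-\xi^2+\xi^2\sin^2\vartheta}},$$
which is nondecreasing on $(0,\pi/2)$. So $\psi$ is concave there, and $2\psi(\alpha)\ge\psi(0)+\psi(2\alpha)\ge k(1)+k(\cos2\alpha)$. It follows that
$$\hat r(e_3)\ge y(1-7.5\delta)\cos\alpha\ge y-7.5\delta-\alpha^2/2\ge\tfrac12+0.68\Delta.$$

*Variance at $e_3$.* For $g\sim\mathcal N(0,I)$,
$$(g_3)_+-\frac{(g^\top x_+)_++(g^\top x_-)_+}{2\cos\alpha}=-\tfrac12\big(|g_4|\tan\alpha-|g_3|\big)_+.$$
The density of $|g_3|$ is at most $\sqrt{2/\pi}$, and $\mathbb E|g_4|^3=2\sqrt{2/\pi}$. So this variable has second moment at most $\tan^3\alpha/(3\pi)\le\alpha^3/8$. In (5), give weight $1/(2n_\pm\cos\alpha)$ to each sample at $x_\pm$. By (4) and (7),
$$q^2\sigma^2(e_3)\le\frac{q^2V\alpha^3}8+\frac{11q^2\zeta^2}K\le\frac{\Delta^2}8+11\delta^2\le(0.37\Delta)^2.$$

Thus $\underline f(e_3)>\frac12$ with probability at least $3/4$. Independently, $\underline f(e_1)\le\frac12$ with probability at least $1/2$. Clipping preserves this strict order. ∎

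The third lemma shows that a wide prior rejects good actions.

**Lemma B.4.** *If (7) holds and $q\sqrt v\ge5\Delta'/\varphi$, then $\tilde\pi$ errs with probability at least $3/16$ at each $s^j$ whose feature $z_j$ was not logged.*

*Proof.* Under the prior, $f(z_j)=F+F_j$ for independent centered Gaussians $F,F_1,F_2,\dots$, with
$$\mathrm{Var}F_j=k(1)-k(\cos^2\varphi)\ge\kappa_1\gamma_1\sin^2\varphi=\tfrac v4\sin^2\varphi.$$
All observed rewards in this group equal $\frac12+\Delta'$. The posterior mean of $F$ is a weighted average of this number and $0$. If $z_j$ was not logged, $F_j$ keeps its prior law and stays independent of $F$.

Hence $\hat r(z_j)\le\frac12+\Delta'$ and $q\sigma(z_j)\ge\frac12q\sqrt v\sin\varphi\ge2\Delta'$. With probability at least $\frac14\cdot\frac34$,
$$\underline f(z_j)\le\tfrac12-\Delta'<\tfrac12-2\delta\le\underline f(e_1).$$
Clipping again preserves the order. ∎

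**Corollary B.5.** *Suppose the data are typical and $W\le R/2$. At least one of the following holds.*

*(i) The conditional expected sub-optimality is $\gtrsim\Delta$ on both $I$ and $I'$.*

*(ii) We have $\lambda\le\Delta^2K/(1200R^2)$. Moreover, if $R\ge6\Delta'K/C$, the conditional expected sub-optimality on $I$ is $\gtrsim\Delta'$.*

*Proof.* The comparator is optimal, so every state contributes a nonnegative loss. By Lemmas B.2 and B.3, (i) holds unless (7) holds and $q^2V>R^2$. In that case $q^2v\ge3R^2/4$, since $q\omega\le R/2$. The bound on $\lambda=\zeta^2/v$ follows from (7). If $R\ge6\Delta'/\varphi$, then Lemma B.4 applies to at least $K$ of the states $s^j$. These have total probability at least $1/10$ in $I$. ∎

### B.3 Proof of Theorem 1

Take $p=\infty$.

(a) Let $\Delta=\Delta'=K^{-1/3}$ and $C=2$, so $R=K^{1/6}$. Alternative (ii) would give $\lambda\le1/1200$. Hence (i) holds for all typical data.

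(b) Let $\Delta=K^{-2/5}$, $\Delta'=1/6$ and $C=K^{4/5}$. Then $R=K^{1/5}=6\Delta'K/C$. The data have the same law in both instances, and one of the alternatives has probability at least $1/4$. If it is (i), then $\mathcal R_{\pi^*}\gtrsim K^{-2/5}$ on $I'$. If it is (ii), then $\mathcal R_{\pi^*}\gtrsim1$ on $I$. Each bound has order $K^{1/10}\sqrt{C_{\pi^*}/K}$. ∎

### B.4 Proof of Theorem 2

Take $p=2$, $C=2$ and $\Delta=\Delta'=\frac12\min\{K^{-1/n},\bar W^{-1/2}\}$. Then $R=\Delta^{-2}\ge4\bar W$.

For $n=3$, we have $R\ge3\Delta K$, so both alternatives give a loss $\gtrsim\Delta$. For $n=6$, alternative (ii) would give $\lambda\le\Delta^6K/1200<1$, so (i) holds. This proves the theorem for $\bar W\le K$.

For $\bar W>K$, use one state with uniformly logged actions $e_1,e_2$. Give them Bernoulli rewards with means $\frac12$ and $\frac12\pm\frac1{8\sqrt K}$. The two data laws have Kullback–Leibler divergence at most $1/4$. Le Cam's two-point bound gives a loss $\gtrsim K^{-1/2}$ for any learner. ∎

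The arguments for $\lambda\ge1$ do not use Lemma B.4. Replacing each $z_j$ by $e_1$, with reward $1/2$, gives those bounds in dimension $4$.

## Appendix C: Proof of Theorem 3

### C.1 Preparation

Put $\ell=\ln(2K|\mathcal A|)$ and $L=\sqrt{(\ln M)/2}$, so that $W/3\le\omega L\le W$. Let $\Lambda$ be a sufficiently large absolute constant times $(1+B^2)\ell$.

Let $\sigma_0$ be the posterior standard deviation for the kernel $k_0$ with unit noise. By (3) and (5),
$$\sigma\le\zeta\sigma_0\qquad\text{when }\lambda=1.\tag{8}$$
Let $\sigma_{0,t}$ be the same quantity computed from the first $t$ samples. It decreases in $t$, is at most $1$, and satisfies $\Gamma=\sum_t\ln(1+\sigma^2_{0,t-1}(x_t))$ [SKKS10]. Therefore
$$\mathbb E\,\mathbb E_\pi\sigma_0^2\le C_\pi\,\mathbb E\,\mathbb E_\mu\sigma_0^2\le\frac{C_\pi}K\,\mathbb E\sum_t\sigma_{0,t-1}^2(x_t)\le\frac{2C_\pi\mathbb E\Gamma}K.\tag{9}$$

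The next lemma shows that a small NTK variance forces many logged features to lie nearby. Define $\rho(x)$ by
$$\sum_t\big(\rho(x)-\|x-x_t\|\big)_+=1.$$
This is the radius used in facility location [MP03; BCIS05]. It is $1$-Lipschitz by the triangle inequality.

**Lemma C.1.** *If the features have pairwise nonnegative inner products, then every feature $x$ satisfies*
$$\rho(x)\lesssim\sqrt{\ln K}\,\sigma_0^2(x)\qquad\text{and}\qquad\sigma(x)\le\sqrt V\rho(x)+\zeta\sqrt{\rho(x)}.$$

*Proof.* By (3), $A_J\ge c_1J^{-1/2}$ for $J\ge1$, with an absolute constant $c_1\in(0,1]$. Write $\sigma_0=\sigma_0(x)$ and put $J=(c_1/(4\sigma_0^2))^2$. If $J<1$, the first claim follows from $\rho\le3$.

Otherwise $\sigma_0^2\le1/4$. Let $g(x')=A_J^{-1}\sum_{j>J}\kappa_j\langle x,x'\rangle^j$. Then
$$g(x)=1,\qquad\|g\|_{k_0}^2\le\frac1{A_J}\le\frac1{4\sigma_0^2},\qquad0\le g(x_t)\le e^{-J\|x-x_t\|^2/2}.$$
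Let $n$ count the samples within distance $\sqrt{(\ln K)/J}$ of $x$. The last inequality of (6), applied to $k_0$, gives $1\le\frac14+\sigma_0^2(n+1)$. So $n\ge1/(2\sigma_0^2)$, and $\rho(x)\le\sqrt{(\ln K)/J}+1/n$ proves the first claim.

For the second, use $\beta_t=(\rho(x)-\|x-x_t\|)_+$ in (5). These weights sum to one, and $\|\beta\|^2\le\rho(x)$. By (4), $f(x)-f(x_t)$ has prior standard deviation at most $\sqrt V\|x-x_t\|$. ∎

### C.2 Pessimism

We absorb the approximation error into the confidence width, as in [BK21].

**Lemma C.2.** *Let the tuning depend on the data only through the logged features. Suppose that, for every such design and every feature $x$, there is a function $g$ with*
$$|g(x)-r(x)|\le\epsilon',\qquad\zeta\|g\|_k+\Big(\sum_t\big(g(x_t)-r(x_t)\big)^2\Big)^{1/2}+\sqrt\ell\le\zeta L.\tag{10}$$
*Then $\mathcal R_\pi\lesssim\epsilon'+1/K+L\,\mathbb E\,\mathbb E_\pi\sigma$.*

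*Proof.* Condition on the logged states and actions, and let $\beta$ minimize (5). By Hoeffding's inequality, $|\sum_t\beta_t(y_t-r(x_t))|\le\sqrt\ell\,\|\beta\|$ except with probability $1/(K|\mathcal A|)$. On this event, (6) and (10) give $|\hat r(x)-r(x)|\le\epsilon'+L\sigma(x)$.

The Gaussian tail bound $1-\Phi(L)\ge\frac14e^{-L^2}$ gives $\Pr(Z_x<L)\le e^{-\sqrt M/4}\le1/(K|\mathcal A|)$. So at any fixed state, with probability at least $1-2/K$, every action satisfies
$$r(x)-\epsilon'-(L+Z_x)\sigma(x)\le\tilde Q(x)\le r(x)+\epsilon'.$$
The greedy action then loses at most $2\epsilon'+\mathbb E_{a\sim\pi}[(L+Z_x)\sigma(x)]$. Take expectations and use $\mathbb E(Z_x)_+\lesssim L$. ∎

### C.3 Proof of parts (b), (c) and (d)

Let $\lambda\le1$ and $\epsilon=\max\{K^{-1/2},\min\{(\lambda/K)^{1/6},W^{-1/2}\}\}$. Choose $\tau$ so that $\zeta L=\Lambda\epsilon\sqrt K$. Then
$$vL^2=\Lambda^2\epsilon^2K/\lambda\ge\Lambda^2,\qquad VL^2\ge\epsilon^{-4}/9.$$
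The second inequality follows from the first identity if $\epsilon\ge(\lambda/K)^{1/6}$, and from $\omega L\ge W/3$ if $\epsilon\ge W^{-1/2}$.

Split the series of $k_0$ at degree $J=\epsilon^{-4}/\Lambda^2$. Correspondingly, $r=g+g'$, where $g$ and $g'$ have norm at most $B$ for the low-degree and high-degree kernels. By (3),
$$\|g'\|_\infty\le B\sqrt{A_J}\lesssim B\sqrt\Lambda\,\epsilon,\qquad\|g\|_k\le B\sqrt{2\max\{1/v,J/V\}}\lesssim BL/\Lambda.$$
Thus (10) holds with $\epsilon'=\tilde{\mathcal O}(\epsilon)$.

For (b), take $\lambda=1$, so that $\epsilon=\epsilon_6(W)$. By (8) and (9), $L\,\mathbb E\,\mathbb E_\pi\sigma\le\Lambda\epsilon\sqrt{2C_\pi\mathbb E\Gamma}$. Lemma C.2 gives the claim.

For (c), if $W\ge K^{2/3}$, then $\epsilon_3(W)=\epsilon_6(W)$ and (b) applies. Otherwise take $\lambda=1/K$. Then $\epsilon=K^{-1/3}$, $\zeta L=\Lambda K^{1/6}$ and $L\sqrt V\le2\Lambda K^{2/3}$. Lemma C.1 and (9) give
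$$L\,\mathbb E\,\mathbb E_\pi\sigma=\tilde{\mathcal O}\Big(K^{2/3}\,\frac{DC_\pi}K+K^{1/6}\sqrt{\frac{DC_\pi}K}\Big)=\tilde{\mathcal O}(DC_\pi K^{-1/3}).$$

For (d), Lemma C.2 also applies to the kernel $vk_0$. Take $\lambda=1$, $\zeta L=\Lambda$ and $g=r$. Then $\sigma=\zeta\sigma_0$, and (9) gives the claim. ∎

### C.4 Proof of part (a)

Take $\lambda=1$ and $\epsilon=K^{-1/3}$, and choose $\tau$ so that $\zeta L=\Lambda\sqrt{1+\Gamma}\,K^{1/6}$. We verify (10) by approximating $r$ finely only near a few centers.

**Choosing the centers.** By Lemma C.1,
$$U:=\sum_t\rho(x_t)\lesssim\sqrt{\ln K}\ \mathrm{tr}\big(\mathcal K(I+\mathcal K)^{-1}\big)\le\sqrt{\ln K}\,\Gamma.$$
Call $x_t$ *dense* if $\rho(x_t)\le\epsilon$. At most $U/\epsilon$ samples are not dense. As centers, take a maximal set of dense samples at pairwise distances above $2\epsilon$.

For each center $z$, the Lipschitz property gives
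$$\sum_{t:\ \|x_t-z\|<\rho(z)}\rho(x_t)\ge\sum_t\big(\rho(z)-\|x_t-z\|\big)_+=1.$$
These balls are disjoint, so there are at most $U$ centers. Add the query $x$ as one more center. Every dense sample is within $2\epsilon$ of a center.

**Smoothing.** Let $c$ represent $r$, with $\|c(w)\|\le B$. For $0<h\le1$, put
$$(S_hc)(x')=\mathbb E\big[\langle c(w),x'\rangle\Phi(w^\top x'/h)\big].$$
The kernel of this feature map is $uP(u/(1+h^2))$. Its $j$th coefficient is $\kappa_j(1+h^2)^{1-j}\le\kappa_j/(jh^2)$. Since $\gamma_j\ge v/j$ and $v=\zeta^2$, every $c'$ satisfies
$$\zeta\|S_hc'\|_k\le\|c'\|_{L^2}/h.\tag{11}$$

Let $h_l=2^{-l}$ for $0\le l\le N$, where $\epsilon\le h_N<2\epsilon$. Put $T=8\sqrt{\ln K}$. Let $E_l$ be the set of $w$ with $|w^\top z|\le Th_l$ for some center $z$, so that $\Pr(E_l)\le(U+1)Th_l$. Define
$$g=S_1c+\sum_{l=1}^N(S_{h_l}-S_{h_{l-1}})(c\mathbb 1_{E_l}).$$
Applying (11) to each term and summing the geometric series gives $\zeta\|g\|_k\lesssim B\sqrt{(U+1)T/\epsilon}$.

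**Approximation error.** We have
$$r-g=(r-S_{h_N}c)+\sum_{l=1}^N(S_{h_l}-S_{h_{l-1}})(c\mathbb 1_{E_l^c}).$$
For every unit vector $x'$, $\mathbb E|\Phi(w^\top x'/h)-\mathbb 1\{w^\top x'\ge0\}|\le h$. So the first term is at most $2B\epsilon$ in absolute value, and the $l$th summand is at most $3Bh_l$. In particular, $|r-g|\lesssim B$ everywhere.

Now let $x'$ be within $2\epsilon$ of a center $z$. Except with probability $2K^{-2}$, we have $|w^\top(x'-z)|\le Th_l/2$. On $E_l^c$ this forces $|w^\top x'|\ge Th_{l-1}/4$, and then the two values of $\Phi$ differ by at most $K^{-2}$. Each summand is therefore at most $3BK^{-2}$ at $x'$, and $|r(x')-g(x')|\lesssim B\epsilon$. Hence
$$\sum_t\big(g(x_t)-r(x_t)\big)^2\lesssim B^2(K\epsilon^2+U/\epsilon)=B^2(1+U)K^{1/3}.$$

Since $(1+U)T\lesssim(1+\Gamma)\ln K$, condition (10) holds with $\epsilon'\lesssim B\epsilon$. Finally, (8), (9) and Cauchy–Schwarz give
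$$L\,\mathbb E\,\mathbb E_\pi\sigma\le\Lambda K^{1/6}\sqrt{1+\mathbb E\Gamma}\,\sqrt{2C_\pi\mathbb E\Gamma/K}=\tilde{\mathcal O}\big(D\sqrt{C_\pi}\,K^{-1/3}\big).$$
Lemma C.2 completes the proof. ∎
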